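# Learning Multivariate Polynomials with One Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergadano, Bshouty and Varricchio proved that a sum of $t$ products of univariate polynomials in $n$ variables, over any field, can be learned exactly in polynomial time from substitution and equivalence queries. Their proof and its later simplifications go through a learning algorithm for multiplicity automata. We give a direct proof. The learner keeps a list of its counterexamples, and its hypothesis solves one explicit linear system indexed by that list. A telescoping sum shows that the counterexamples give linearly independent vectors in a space of dimension at most $2nt$. The argument uses no automata, no search inside counterexamples and no induction on the variables, and it is the same for finite and infinite fields.

**Keywords:** Exact Learning, Multivariate Polynomials, Substitution Queries, Linear Systems, Decision Trees.

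## 1 Introduction

Many classes that are learnable from membership and equivalence queries consist of short sums of products of univariate functions. Examples are decision trees, disjoint DNF and the sparse multilinear polynomials of Schapire and Sellie [13]. In [4], Bergadano, Bshouty and Varricchio showed that every such sum

$$f(x)=\sum_{j=1}^{t}p_{j1}(x_1)\cdots p_{jn}(x_n) \tag{1}$$

is learnable. Their main theorem (Results 1 and 2 of [4]) has two cases.

- Over a finite field $\mathcal K$, with arbitrary functions $p_{ji}$, substitution and equivalence queries suffice to learn $f$ in time polynomial in $n$, $t$ and $|\mathcal K|$.
- Over any field, with polynomials $p_{ji}$ of degree at most $d$, they suffice to learn $f$ in time polynomial in $n$, $t$ and $d$.

The proof in [4] calls on the algorithm of Bergadano and Varricchio [5] for multiplicity automata, a descendant of Angluin's algorithm [1]. The simplest earlier proof we know is that of Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [2]; see [6, 10, 11] for later treatments of the method. It has four steps.

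1. View $f$ as a function on words and bound the rank of its Hankel matrix.
2. Maintain a nonsingular submatrix of that matrix, and solve for the transitions of an automaton.
3. Run the automaton along each counterexample and locate a position where it fails. Prove that this position yields a new row and column that preserve nonsingularity.
4. For large fields, work on a finite grid, extend the automaton by interpolation, and move each counterexample into the grid one coordinate at a time.

A variant [7] avoids the search in step 3 by adding all suffixes of the counterexample to a table, which an inner loop then repairs.

We keep the dimension count of step 1 (Lemma 1). Steps 2–4 are replaced by a telescoping identity (Lemma 2) and a one-line matrix calculation (Lemma 3). The learner responds to a counterexample by appending it to a list. The list alone determines which substitution queries are asked, and no earlier hypothesis is consulted.

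Several ingredients have precedents. Bounding mistakes by linear independence is the classical way to learn subspaces and parities; see [8]. Interpolants of the form $v^{T}M^{-1}v$, with $M$ built from function values, occur in the Loewner framework of Mayo and Antoulas [12]. The calculation in Lemma 3 is the usual reason that two-sided projection interpolates in model reduction [3]. Queries made of a prefix, one letter and a suffix are standard in automata learning, and Kaplan, Shpilka and Tal [9] use them nonadaptively to reconstruct branching programs layer by layer. To our knowledge, the matrix (2) below and the proof built on it are new.

The gain is in simplicity rather than efficiency: our bound on substitution queries is roughly $n$ times that of [2]. We treat functions of $n$ variables, as the theorem requires, and not automata on words of unbounded length.

Section 2 proves the three lemmas. Theorem 1, at the start of Section 3, completes the proof of the main theorem. The rest of Section 3 recovers the corollaries in [4], its form of hypothesis, and its result on learning without equivalence queries. Section 4 treats decision trees.

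## 2 Matrix Representation from Examples

Let $\mathcal K$ be a field and let $f:D^n\to\mathcal K$ be the target. We treat two settings together.

- *Finite setting:* $D$ is any finite set, and $q=|D|$.
- *Polynomial setting:* $D=\mathcal K$, the target has degree at most $d<|\mathcal K|$ in each variable, and $q=d+1$.

A field with at most $d$ elements falls under the finite setting.

A *substitution query* at $x$ returns $f(x)$. An *equivalence query* submits a hypothesis $h$, given as a polynomial-time program that makes no queries. It either confirms $h=f$ or returns a point where the two differ. Field operations have unit cost. In both settings, if all variables but one are fixed, then $q$ substitution queries determine the resulting univariate function, by tabulation or by interpolation.

Write $x_{\le i}=(x_1,\dots,x_i)$, and similarly $x_{<i}$ and $x_{>i}$. For $t\ge1$, say that $f$ has *width at most $t$* if for each $0<i<n$ it can be written as

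$$f(x)=\sum_{j=1}^t \ell_{ij}(x_{\le i})\,r_{ij}(x_{>i}).$$

The function (1) has width at most $t$: cut each product after its $i$th factor.

Let $V$ be the vector space spanned by the functions of $y\in D^n$ obtained from $f$ by fixing a suffix or a prefix:

$$y\mapsto f(y_{\le i},b_{>i}),\qquad y\mapsto f(b_{\le i},y_{>i})\qquad(b\in D^n,\ 0\le i\le n).$$

Note that $f\in V$. This space is used only in the analysis.

**Lemma 1.** *If $f$ has width at most $t$, then $\dim V\le 2nt$.*

**Proof.** Every generator of $V$ is a linear combination of $1$, $f$ and the $2(n-1)t$ functions $\ell_{ij},r_{ij}$. □

For $x,a,b\in D^n$ define

$$M_x(a,b)=\sum_{i=0}^{n}f(a_{\le i},b_{>i})-\sum_{i=1}^{n}f(a_{<i},x_i,b_{>i}). \tag{2}$$

**Lemma 2.** *For fixed $x,a,b$, the functions $M_x(a,\cdot)$ and $M_x(\cdot,b)$ lie in $V$, and*

$$M_x(a,x)=f(a),\qquad M_x(x,b)=f(b).$$

**Proof.** Each term of (2), as a function of $a$ alone or of $b$ alone, is a generator of $V$. If $b=x$, the second sum cancels the terms $0,\dots,n-1$ of the first and leaves $f(a)$. If $a=x$, it cancels the terms $1,\dots,n$ and leaves $f(b)$. □

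For a finite set $S\subseteq D^n$ we define a hypothesis $h_S$, with $h_\emptyset=0$.

> On input $x$, form the matrix $M=(M_x(a,b))_{a,b\in S}$ and the column vector $v=(f(a))_{a\in S}$. Find a solution of $Mc=v$ by Gaussian elimination and output $v^Tc$. If there is no solution, output $0$.

Say that $S$ *spans* a point $x$ if there is a vector $\lambda\in\mathcal K^S$ such that

$$g(x)=\sum_{a\in S}\lambda_a\,g(a)\qquad\text{for all }g\in V. \tag{3}$$

**Lemma 3.** *If $S$ spans $x$, then $h_S(x)=f(x)$.*

**Proof.** Apply (3) to $M_x(a,\cdot)$ for $a\in S$, to $M_x(\cdot,b)$ for $b\in S$, and to $f$. By Lemma 2 this gives, respectively,

$$M\lambda=v,\qquad \lambda^TM=v^T,\qquad \lambda^Tv=f(x).$$

So the system has a solution, and every solution $c$ satisfies

$$v^Tc=\lambda^TMc=\lambda^Tv=f(x).\qquad\Box$$

## 3 Results

**Theorem 1.** *In either setting, every function of width at most $t$, and in particular every function (1), is exactly learnable in deterministic time polynomial in $n$, $t$ and $q$. The learner need not know $t$. It receives at most $2nt$ counterexamples and asks at most $4n^3t^2q$ substitution queries.*

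**Proof.** Start with $S=\emptyset$. Submit $h_S$, add the counterexample to $S$, and repeat until $h_S=f$.

By Lemma 3, no counterexample is spanned by the earlier ones. Hence the linear functionals $g\mapsto g(a)$ on $V$, for $a\in S$, are linearly independent. By Lemma 1, $|S|\le\dim V\le 2nt$.

To write down $h_S$, it suffices to know the univariate functions

$$z\mapsto f(a_{<i},z,b_{>i})\qquad(a,b\in S,\ 1\le i\le n),$$

because every entry of $v$ and every term of (2) is a value of one of them. Over the whole run they cost at most $nq|S|^2$ substitution queries and polynomial time. With these functions stored, $h_S$ is evaluated without queries in $O(nq|S|^2+|S|^3)$ operations. □

This proves the main theorem of [4] in both of its cases.

**Remark.** The degree $d$ need not be known either. In each round, interpolate afresh with degree bound $\min(|S|,|\mathcal K|-1)$. Once $|S|\ge d$ the interpolants are correct, and every further counterexample enlarges the span of the functionals. So there are at most $d+2nt$ counterexamples.

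The following results of [4] are special cases. Boolean functions take their values in $GF(2)$, so substitution queries are membership queries.

**Result 1.** *The following are learnable from substitution and equivalence queries, in time polynomial in $n$, $q$ and the indicated quantity.*

1. *Polynomials with $t$ monomials, and XORs of $t$ terms: $t$.*
2. *Functions $\alpha^TA_1(x_1)\cdots A_n(x_n)\gamma$ with $t\times t$ matrices $A_i$: $t$.*
3. *DNF formulas with $m$ terms, at most $j$ of which hold on any one input: $m^j$.*
4. *Products of $k$ functions of the form $p_1(x_1)+\dots+p_n(x_n)$: $2^k$.*

**Proof.** In each case the indicated quantity bounds the width. The functions in item 1 have the form (1). For item 2, cut the product after $A_i$. A formula in item 3 is the XOR of all conjunctions of between $1$ and $j$ of its terms, since an input satisfying $s\le j$ terms satisfies $2^s-1$ of these conjunctions. There are at most $m^j$ of them. In item 4 each factor has width at most $2$, and expanding a product multiplies the width bounds. □

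The hypotheses in [4] are matrix products, as in item 2. Theorem 1 does not need this form, but its counting argument applies to any hypothesis that satisfies Lemma 3. The standard closure step of automata learning [1, 7] supplies one of this form.

**Claim 1.** *From $S$, in time polynomial in $n$, $q$ and $|S|$, substitution queries yield a hypothesis*

$$\tilde h_S(x)=A_1(x_1)\cdots A_n(x_n)\gamma$$

*that equals $f(x)$ whenever $S$ spans $x$. Here the $A_i$ are rectangular matrices, and in the polynomial setting their entries have degree at most $d$.*

**Proof.** Fix $J\subseteq D$ with $|J|=q$. For $u\in D^i$ put $\rho(u)=(f(u,b_{>i}))_{b\in S}$. Let $U_0$ consist of the empty prefix. For $i=1,\dots,n$, choose $U_i\subseteq U_{i-1}\times J$ indexing a basis of the span of $\rho(U_{i-1}\times J)$. Then $|U_i|\le|S|$. For $u\in U_{i-1}$ and $z\in J$, solve

$$\rho(u,z)=\sum_{u'\in U_i}A_i(z)_{u,u'}\,\rho(u').$$

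In the polynomial setting, interpolate the entries of $A_i$. Both sides then have degree at most $d$ in $z$, so the equation holds for all $z\in D$. It says that the function

$$y\mapsto f(u,z,y_{>i})-\sum_{u'\in U_i}A_i(z)_{u,u'}\,f(u',y_{>i}),$$

which lies in $V$, vanishes on $S$. By (3) it vanishes at every $x$ spanned by $S$. For such an $x$, take $z=x_i$ and put $F_i=(f(u,x_{>i}))_{u\in U_i}$ to obtain $F_{i-1}=A_i(x_i)F_i$. Finally, $F_0=f(x)$, and $\gamma=F_n$ does not depend on $x$. (If some $U_i$ is empty, the product is $0$.) □

With polynomial hypotheses, equivalence queries can be replaced by random tests, exactly as in Theorem 3 of [4].

**Theorem 2.** *In the polynomial setting with $d$ given and $|\mathcal K|>nd$, functions of width at most $t$ are exactly learnable from substitution queries alone. The learner succeeds with probability at least $1-\delta$, in time polynomial in $n$, $t$, $d$ and $\log(1/\delta)$.*

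**Proof.** Schwartz's lemma [14] states that a nonzero polynomial of total degree at most $e$ vanishes at a uniformly random point of $L^n$ with probability at most $e/|L|$, for any nonempty finite $L\subseteq\mathcal K$. Take $|L|=nd+1$ and run the learner of Theorem 1 with $\tilde h_S$ in place of $h_S$. If $\tilde h_S\ne f$, a random point of $L^n$ is a counterexample with probability at least $1/(nd+1)$.

Replace the $k$th equivalence query by $\lceil(nd+1)\ln(2^k/\delta)\rceil$ independent tests. There are at most $2nt+1$ rounds, and the probability of ever accepting a wrong hypothesis is at most $\sum_{k\ge1}\delta2^{-k}=\delta$. □

## 4 Learning Decision Trees

A boolean decision tree is the sum of the indicator functions of its leaves labeled $1$. As in [4], this gives two applications. Both use the finite setting.

**Result 4.1.** *Fix a field $\mathcal K$ and a constant $w$. Decision trees on $\{0,1\}^n$ of depth $O(\log n)$, whose tests are $0/1$-valued functions of width at most $w$ over $\mathcal K$, are learnable from membership and equivalence queries in time polynomial in $n$.*

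**Proof.** Let $k$ be the depth. The indicator of a leaf is a product of at most $k$ factors $p$ or $1-p$, where $p$ is a test. Width bounds add under sums and multiply under products. So the tree has width at most $2^k(w+1)^k=n^{O(1)}$, and Theorem 1 applies. □

Over $GF(2)$ the admissible tests include terms ($w=1$) and XORs of variables ($w=2$). They also include the functions of constant AU-dimension of [4], which are matrix products of constant size.

**Result 4.2.** *Decision trees with $t$ leaves on $D^n$, with tests $x_i\in P$ for arbitrary $P\subseteq D$, are learnable from membership and equivalence queries in time polynomial in $n$, $t$ and $|D|$.*

**Proof.** The inputs that reach a given leaf form a product set $P_1\times\dots\times P_n$. Hence the tree has the form (1) over $GF(2)$, and Theorem 1 applies. □
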